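# Sharing Realized Welfare by the Shapley Value: A Truthful Diffusion Auction without Deficit for Bounded Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller on a social network wants the buyers she knows to invite the buyers she does not know. The fair diffusion mechanism of Zhang, Zhao and Zhang extends rewards beyond cut-points, but its rewards do not measure contributions, and in a network without cut-points it rewards no inviter. We ask for exact fairness: every participant, including the seller, should receive in expectation her Shapley value of the welfare that the auction itself generates. For combinatorial valuations with a known upper bound per item, we give a randomized mechanism with this property. It is truthful in expectation, and it is individually rational and free of deficit in every outcome. For one item, and more generally for additive valuations, it earns the highest expected revenue of all truthful, exactly fair mechanisms, on every network and at every valuation profile. In that setting, both the bound and the randomization are necessary for any positive welfare.

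## 1 Introduction

A seller who advertises only to her own contacts will often miss the people who value her goods most. Her contacts could reach those people, but they have no reason to invite competitors. The information diffusion mechanism (IDM) of Li *et al.* [8] removes this conflict by rewarding the cut-points between the seller and the winner.

Zhang, Zhao and Zhang [16] pointed out that well-connected networks have few cut-points, so IDM gives most buyers nothing. Their fair diffusion mechanism (FDM) also pays the buyers who lie between successive cut-points. However, these payments are rebates that do not measure what an invitation adds, and without cut-points FDM is just a second-price auction. Their paper ends by asking whether the buyers who determine the price should be rewarded too.

The underlying question is whether a truthful auction can pay everyone for what she contributes, using only the money it raises. The standard measure of contribution is the Shapley value [14]. We call a mechanism *exactly fair* if the expected payoffs of the buyers and the seller are their Shapley values in the game where a group is worth the welfare the mechanism generates from that group. Equivalently, each buyer earns exactly what her presence adds to the seller's expected revenue.

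We propose the *gatekeeper diffusion mechanism* (GDM), which has an integer parameter $k\ge1$. For risk-neutral buyers whose valuations have a known bound per item, we prove the following.

1. GDM is exactly fair and truthful in expectation for all such combinatorial valuations. It is individually rational and has no deficit in every outcome (Theorems 1–3).
2. No group of at most $k$ buyers who bid truthfully can raise its total expected utility by withholding invitations (Theorem 4).
3. For additive valuations, GDM with $k=1$ maximizes expected revenue at every profile among truthful, exactly fair mechanisms (Theorem 5).

Exact fairness costs some welfare and can earn less than FDM. We show that for one item the loss vanishes in sufficiently well-connected networks with many near-top buyers (Theorem 6). We also give a one-item variant that applies the Shapley value only to the gains from diffusion and always earns at least the second price among the seller's neighbours (Theorem 7).

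The closest work is that of Gu *et al.* [4], who use the Shapley value of the *optimal* welfare. Their auction gives each buyer at least a $1/(m+1)$ fraction of it for $m$ identical items, and a $1/n$ fraction for $n$ combinatorial buyers. It can lose money: on a path with a buyer of value 0 followed by a buyer of value 1, its expected revenue is $-1/3$. We use a different game because we include the seller. Shapley values of optimal welfare add up to optimal welfare, and no efficient, truthful, individually rational diffusion auction always avoids a deficit [7]. The redistribution framework of [3] avoids deficits, but sets shares by the sizes of subtrees. Zhang *et al.* [17] use randomization and values in $[0,1]$ to obtain approximate efficiency and resistance to false names and collusion. They do not consider Shapley shares.

Our tools come from two literatures. Lemma 1 is a case of Myerson's balanced contributions [9, 10] and the potential of Hart and Mas-Colell [6]. The same equal split appears in the bargaining model of Stole and Zwiebel [15]. Such models, like the bidding game of [12], obtain the Shapley value under complete information, whereas our buyers have private types. For each random draw, our allocation rule is an affine maximizer [13]. Charging bids and returning a random rebate with the right expectation follows Babaioff, Kleinberg and Slivkins [1]. The new ingredients are a random handicap under which truthful payments equal Shapley shares, and the proof that this handicap is optimal.

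Section 2 gives the model. Section 3 defines GDM and compares it with FDM. Section 4 proves its incentive and fairness properties, Section 5 studies revenue, and Section 6 concludes.

## 2 Preliminaries

A seller $s$ has $m$ items, which she values at zero. There is a set $N$ of $n$ buyers. Each $i\in N\cup\{s\}$ has a set $r_i\subseteq N$ of neighbours whom she can invite. The relation need not be symmetric.

Buyer $i$ has a valuation $v_i$ on bundles. Unless stated otherwise, valuations and bids are **bounded**:
$$0\le v_i(A)\le |A|\quad\text{for every bundle }A.$$
Thus the known bound per item is the unit of money. Valuations are **additive** if $v_i(A)=\sum_{e\in A}v_{ie}$. A single item is a special case.

Buyer $i$'s type is $(v_i,r_i)$. She may report any bounded valuation and invite any subset of $r_i$. A profile $\theta$ lists $r_s$ and the reports. A buyer is *reached* if a path of invitations leads from $s$ to her. For $S\subseteq N$, the profile $\theta[S]$ is obtained by deleting the buyers outside $S$ and all invitations to them.

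**Definition 1.** A **diffusion mechanism** assigns to every profile, on every finite set of buyers, a lottery over allocations and payments. The lottery depends only on the reports of reached buyers. The other buyers receive and pay nothing.

A buyer's utility is her value minus her net payment. Let $u_i(\theta)$, $R(\theta)$ and $w(\theta)$ be the expected utility, revenue and welfare when the valuations in $\theta$ are true. Then
$$R(\theta)+\sum_{i\in N}u_i(\theta)=w(\theta).\tag{1}$$

**Definition 2.** A mechanism is **incentive compatible** (IC) if reporting her true valuation and inviting all her neighbours maximizes each buyer's expected utility, whatever the others report. It is **individually rational** (IR) if a buyer who bids truthfully has nonnegative utility in every outcome. It has **no deficit** if revenue is nonnegative in every outcome.

A function $f$ on the subsets of $N$ defines a game in which $S\cup\{s\}$ is worth $f(S)$ and coalitions without the seller are worth zero. There are unique numbers $\delta_T$, the *dividends* [5], with $f(S)=\sum_{T\subseteq S}\delta_T$. The Shapley value splits $\delta_T$ equally among $T\cup\{s\}$:
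$$\phi_s(f)=\sum_{T\subseteq N}\frac{\delta_T}{|T|+1},\qquad \phi_i(f)=\sum_{T\ni i}\frac{\delta_T}{|T|+1}.\tag{2}$$
Let $S_t$ contain each buyer independently with probability $t$. Since $\mathbb E f(S_t)=\sum_T t^{|T|}\delta_T$, we have Owen's formula [11]:
$$\phi_s(f)=\int_0^1\mathbb E f(S_t)\,dt.\tag{3}$$

**Definition 3.** A mechanism is **exactly fair** if, at every profile $\theta$, we have $R(\theta)=\phi_s(f)$ and $u_i(\theta)=\phi_i(f)$ for all $i$, where $f(S)=w(\theta[S])$.

Never selling is exactly fair, so we also need to know how much a fair mechanism can achieve. For comparison, let $W(S)$ be the optimal welfare of the buyers reached in $\theta[S]$.

**Lemma 1.**

(a) *Suppose that $f(S)=P(S)+\sum_{i\in S}\big(P(S)-P(S\setminus i)\big)$ for all $S$. Then the dividend of $T$ in $f$ is $|T|+1$ times its dividend in $P$. Moreover, $\phi_s(f)=P(N)$ and $\phi_i(f)=P(N)-P(N\setminus i)$.*

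(b) *A mechanism is exactly fair if and only if, for all $\theta$ and $i$,*
$$u_i(\theta)=R(\theta)-R(\theta[N\setminus i]).\tag{4}$$

*Proof.* (a) Let $p_T$ be the dividends of $P$. Then $P(S)-P(S\setminus i)$ is the sum of $p_T$ over the sets $T\subseteq S$ containing $i$. Hence $f(S)=\sum_{T\subseteq S}(|T|+1)p_T$, and (2) gives the rest.

(b) If (4) holds, then by (1) part (a) applies with $P(S)=R(\theta[S])$. Conversely, fairness at $\theta[S]$ gives $R(\theta[S])=\sum_{T\subseteq S}\delta_T/(|T|+1)$. Subtracting the case $S=N\setminus i$ from the case $S=N$ gives (4). ∎

## 3 Gatekeeper Diffusion Mechanism

Each buyer $i$ will hold a random number $U_i$, her *ticket*. Tickets are distinct with probability one.

**Definition 4.** The **handicap** of a reached buyer $j$ is
$$\tau_j=\min_{Q}\ \max_{i\in Q\setminus\{s\}}U_i,$$
where $Q$ ranges over the invitation paths from $s$ to $j$, with $j$ included. The **gatekeeper** $g(j)$ is the buyer whose ticket equals $\tau_j$.

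If buyers enter in the order of their tickets, then $g(j)$ is the buyer whose entry first connects $j$ to the seller. She may be $j$ herself, and she need not be a cut-point of the whole network.

> **Gatekeeper Diffusion Mechanism (GDM)**, with integer parameter $k\ge1$
>
> 1. Collect the reports $\theta$. Then draw independent tickets, uniform on $[0,k]$.
> 2. **Allocation policy.** Give the reached buyers disjoint bundles $A_j$ that maximize
> $$\sum_j\big(v_j(A_j)-\tau_j|A_j|\big).$$
> Items may stay unsold, and ties are broken in a fixed order. Call the maximum the *score* $\Phi(\theta)$.
> 3. **Payment policy.** Buyer $i$ pays her bid $v_i(A_i)$ and receives the *bonus*
> $$B_i=U_i\sum_{j:\,g(j)=i}|A_j|.$$

With one item, the buyer with the largest positive $v_j-\tau_j$ wins and pays her bid. Her gatekeeper receives $\tau_j$, and the seller keeps the rest.

All handicaps can be found by one bottleneck-path search. GDM then solves one allocation problem, so for one item it runs in near-linear time. It never computes a Shapley value.

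### 3.1 Comparison between GDM and FDM

Suppose there is one item. The seller knows $a$ and $b$, and both of them know $c$ and $d$. The values are $v_a=v_b=0$, $v_c=1$ and $v_d=1/2$. There is no cut-point, so IDM and FDM sell to $c$ at price $1/2$ and reward no inviter.

Run GDM with $k=1$. If the tickets of $a,b,c,d$ are $0.3,0.6,0.2,0.1$, then $\tau_c=\tau_d=0.3$. Buyer $c$ wins and pays 1, buyer $a$ receives $0.3$, and the seller keeps $0.7$.

The distribution function of $\min(U_a,U_b)$ is $F(y)=2y-y^2$, and averaging the score gives
$$R=\int_0^1 yF(y)\,dy+\int_0^{1/2}\left(\tfrac12-y\right)yF(y)\,dy=\frac{817}{1920}.$$
Deleting $a$, $c$ or $d$ lowers the numerator to 650, 130 or 800, respectively. By Theorem 3 below, the differences are the buyers' utilities.

| | seller | $a$ | $b$ | $c$ | $d$ | welfare |
|---|---|---|---|---|---|---|
| IDM and FDM | 0.5 | 0 | 0 | 0.5 | 0 | 1 |
| GDM | 0.426 | 0.087 | 0.087 | 0.358 | 0.009 | 0.966 |

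*Table 1: Expected payoffs, rounded.*

GDM rewards both inviters and the runner-up, and here it earns less than FDM. Any mechanism that rewards them must earn less at some bids. To see this, suppose an IC and IR mechanism always earns the second-highest bid on this network. If a buyer ties the highest bid, revenue exhausts welfare and her utility is zero. IC makes utility nondecreasing in value, so her utility is also zero at every lower value.

## 4 Properties of GDM

We use two facts about the score, both for fixed tickets.

- **(F1)** Adding buyers or invitations cannot raise a handicap, so it cannot lower the score.
- **(F2)** Deleting a buyer whose ticket is at least 1 leaves the score unchanged.

For (F2), note that the deletion changes no handicap below 1. A buyer with handicap at least 1 adds nothing to the objective, because $v_j(A)\le|A|$.

**Theorem 1.** *For bounded valuations, GDM is IR and has no deficit. Its revenue equals $\Phi(\theta)$, so further invitations never reduce it.*

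*Proof.* A truthful buyer pays exactly her value, so her utility is $B_i\ge0$. The bonuses sum to $\sum_j\tau_j|A_j|$, so revenue equals the score. The empty allocation shows that the score is nonnegative. The last claim is (F1). ∎

The next lemma identifies the expected bonus. It is where we need the tickets to be uniform.

**Lemma 2.** *For every reported profile $\theta$ and every buyer $i$,*
$$\mathbb E B_i=\mathbb E\,\Phi(\theta)-\mathbb E\,\Phi(\theta[N\setminus i]).$$

*Proof.* Both sides vanish if $i$ is not reached. Otherwise, fix the other tickets. Let $h(z)$ be the score when $U_i=z$, and let $h_A(z)$ be the objective of allocation $A$. These functions are continuous.

The other tickets cut $[0,k]$ into intervals. Inside each interval the order of the tickets is fixed, and so are the gatekeepers. There, $\tau_j=z$ if $g(j)=i$, and $\tau_j$ is constant otherwise. Thus $h_A$ is affine on the interval, with slope $-\sum_{j:g(j)=i}|A_j|$.

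The function $h=\max_A h_A$ is therefore piecewise affine. At a point inside an interval where $h$ is differentiable, every maximizing $h_A$ touches $h$ from below and has the same slope. Hence $B_i=-zh'(z)$ for all but finitely many $z$. Integration by parts gives
$$\frac1k\int_0^k-zh'(z)\,dz=\frac1k\int_0^kh(z)\,dz-h(k).$$
By (F2), $h(k)=\Phi(\theta[N\setminus i])$. Now average over the other tickets. ∎

**Theorem 2.** *For bounded valuations, GDM is IC.*

*Proof.* Fix the others' reports. Let $\theta$ be the profile in which $i$ is truthful, and let $\theta'$ be the profile in which she reports $(v_i',r_i')$. Let $A'$ be the allocation at $\theta'$. Since $\theta'[N\setminus i]=\theta[N\setminus i]$, Lemma 2 shows that her expected utility is
$$\mathbb E\big[v_i(A_i')-v_i'(A_i')+\Phi(\theta')\big]-\mathbb E\,\Phi(\theta[N\setminus i]).$$
The last term does not depend on her report. The expression in brackets is the objective of $A'$, evaluated with her true valuation and the handicaps of $\theta'$. The allocation $A'$ is feasible at $\theta$, where the handicaps are no larger. So the expression is at most $\Phi(\theta)$, with equality when she is truthful. ∎

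**Theorem 3.** *For bounded valuations, GDM is exactly fair.*

*Proof.* Theorem 1 gives $R(\theta)=\mathbb E\,\Phi(\theta)$ at every profile, and $u_i(\theta)=\mathbb EB_i$. Lemma 2 is therefore identity (4). Apply Lemma 1(b). ∎

By (4), an invitation raises the inviter's expected utility by exactly as much as it raises the seller's expected revenue.

One could also replace $B_i$ by $\Phi(\theta)-\Phi(\theta[N\setminus i])$. All expected payoffs stay the same, and the proof of Theorem 2 then works for each draw separately. Revenue in this version is guaranteed to be nonnegative only in expectation.

We can now say precisely who is rewarded.

**Proposition 1.** *For one item and bounded valuations, GDM gives $u_i(\theta)>0$ if and only if $W(S\cup i)>W(S)$ for some $S\subseteq N\setminus i$.*

*Proof.* For one item, $\Phi(\theta)=\max_{z\ge0}\big(W(\{j:U_j\le z\})-z\big)$. If $i$ never changes $W$, deleting her never changes the score, so $u_i(\theta)=0$.

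Now suppose $\gamma=W(S\cup i)-W(S)>0$. With positive probability, all tickets in $S\cup i$ are below $\gamma/2$ and all others exceed $1-\gamma/2$. On this event,
$$\Phi(\theta)>W(S)+\gamma/2\ge\Phi(\theta[N\setminus i]).$$
By (F1) and Lemma 2, $u_i(\theta)>0$. ∎

Suppose a reached buyer $j$ has a positive value that exceeds all others. Every member of a minimal set separating $j$ from the seller is rewarded: take $S$ to be the complement of that set. These are the critical ancestors of [16]. A unique runner-up $i$ with positive value is also rewarded if she can be reached without $j$: take $S=N\setminus\{i,j\}$. This gives an answer to the closing question of [16].

A separating set can also act together. Raise $v_a$ to $0.4$ in our example. Under FDM, $a$ and $b$ get nothing when they invite, but can share $0.4$ if both stay silent. The parameter $k$ prevents this, even when the group can make side payments.

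**Theorem 4.** *Consider GDM with parameter $k$ and bounded valuations. Let $|K|\le k$, and let $\theta'$ be obtained from $\theta$ by withdrawing some invitations of members of $K$, with all bids unchanged. Then $\sum_{i\in K}u_i(\theta')\le\sum_{i\in K}u_i(\theta)$.*

*Proof.* For $k=1$ this follows from Theorem 2. Otherwise put $t=1/k<1$. Let $Z_i$ indicate the event $U_i<1$, which has probability $t$. Define
$$\Delta=\Phi(\theta)-\Phi(\theta'),\qquad \Delta_i=\Phi(\theta[N\setminus i])-\Phi(\theta'[N\setminus i]).$$
By (F1), $\Delta\ge0$. By (F2), $\Delta=\Delta_i$ when $Z_i=0$. Since $\Delta_i$ is independent of $U_i$, we get $\mathbb E[(1-Z_i)\Delta]=(1-t)\,\mathbb E\Delta_i$. Identity (4) now gives
$$\sum_{i\in K}\big(u_i(\theta)-u_i(\theta')\big)=\sum_{i\in K}\mathbb E[\Delta-\Delta_i]=\frac{1}{1-t}\,\mathbb E\Big[\Delta\Big(\sum_{i\in K}Z_i-|K|t\Big)\Big].$$
If $Z_i=0$ for all $i\in K$, then $\Delta=0$ by (F2), because $\theta[N\setminus K]=\theta'[N\setminus K]$. Otherwise $\sum_{i\in K}Z_i\ge1\ge|K|t$. So the expectation is nonnegative. ∎

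## 5 The Seller's Revenue

### 5.1 Optimality

In this subsection valuations are additive. Fix the invitations, and write $R(S;v)$ for the expected revenue at $\theta[S]$ as a function of $v\in[0,1]^{n\times m}$. For GDM with $k=1$, this function is
$$R^*(S;v)=\sum_e\mathbb E\max_j\,(v_{je}-\tau_j)^+,\tag{5}$$
where the reached buyers and their handicaps are those of $\theta[S]$.

We first show that every IC, exactly fair mechanism obeys a scaling law. Multiplying all values by $\lambda$ has the same effect on revenue as keeping each participant, including the seller, with probability $\lambda$.

**Lemma 3.** *For every IC, exactly fair mechanism on bounded additive valuations, $R(S;\cdot)$ is nondecreasing and*
$$|R(S;v)-R(S;v')|\le\sum_e\max_i|v_{ie}-v'_{ie}|.\tag{6}$$
*Moreover, for $0\le\lambda\le1$,*
$$R(N;\lambda v)=\lambda\sum_{S\subseteq N}\lambda^{|S|}(1-\lambda)^{n-|S|}R(S;v).\tag{7}$$

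*Proof.* Let $x_{ie}(S;v)$ be the probability that $i$ receives item $e$ at $\theta[S]$. Suppose $v'$ differs from $v$ only in the values of one buyer $i\in S$. If her values are $v_i'$, she cannot gain by reporting $v_i$. By (4), her utility differs from the revenue by a term independent of her bid. Hence
$$R(S;v')\ge R(S;v)+\sum_e x_{ie}(S;v)\,(v'_{ie}-v_{ie}).$$
It follows that $R(S;\cdot)$ is nondecreasing and Lipschitz. By Rademacher's theorem it is differentiable almost everywhere. At interior points of differentiability, the inequality forces $\partial R/\partial v_{ie}=x_{ie}$.

We have $x_{ie}\ge0$ and $\sum_i x_{ie}\le1$. Integrating the gradient along the segment from $v$ to $v'$ proves (6) for almost every pair, and continuity extends it to all pairs.

The expected welfare at $\theta[S]$ is $\sum_{i,e}v_{ie}x_{ie}$, which equals $v\cdot\nabla R(S;v)$ almost everywhere. Let $p_T(v)$ be the dividends of $S\mapsto R(S;v)$. They are linear combinations of Lipschitz functions. By linearity, the dividends of welfare are $v\cdot\nabla p_T(v)$. By (1), (4) and Lemma 1(a), they are also $(|T|+1)p_T(v)$. Thus
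$$v\cdot\nabla p_T(v)=(|T|+1)\,p_T(v)\quad\text{almost everywhere.}$$

By Fubini's theorem, for almost every $v$ this identity holds at $\lambda v$ for almost every $\lambda\in(0,1]$. For such $v$, the locally Lipschitz function $\lambda\mapsto\lambda^{-|T|-1}p_T(\lambda v)$ has derivative zero almost everywhere. Hence $p_T(\lambda v)=\lambda^{|T|+1}p_T(v)$, and by continuity this holds for every $v$. Therefore
$$R(N;\lambda v)=\lambda\sum_T\lambda^{|T|}p_T(v)=\lambda\,\mathbb E\,R(S_\lambda;v),$$
which is (7). ∎

**Theorem 5.** *For bounded additive valuations, every IC, exactly fair mechanism satisfies $R(\theta)\le R^*(\theta)$ at every profile, where $R^*$ is the expected revenue of GDM with $k=1$. If equality holds at all profiles, the mechanism also gives every buyer the same expected utility as GDM.*

*Proof.* We use induction on $n$. For $n=0$ both revenues are zero. If some buyer is not reached, deleting her changes neither revenue, so assume all buyers are reached.

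Put $D(S;v)=R(S;v)-R^*(S;v)$. By induction, $D(S;v)\le0$ for every proper subset $S$ and every $v$. The continuous function $D(N;\cdot)$ has a maximum $\mu$ on the cube. Suppose that $\mu>0$.

Both mechanisms satisfy (7), so $D(N;\lambda v)\le\lambda^{n+1}D(N;v)\le\lambda\mu$. In other words,
$$D(N;y)\le\lambda\mu\quad\text{whenever all entries of }y\text{ are at most }\lambda\le1.\tag{8}$$

Let $v$ attain the maximum, and let $J$ be the set of items for which some buyer has value 1. By (8), $J$ is nonempty. For small $\varepsilon>0$, obtain $y$ from $v$ by replacing $v_{ie}$ with $(v_{ie}-\varepsilon)^+$ for all $i$ and all $e\in J$. If $\varepsilon$ is small enough, every entry of $y$ is at most $1-\varepsilon$.

By (6),
$$R(N;v)-R(N;y)\le|J|\,\varepsilon.$$

GDM loses almost this much. With probability $(1-\varepsilon)^n$, all tickets, and hence all handicaps, are at most $1-\varepsilon$. On that event, for each $e\in J$, the maximum in (5) is at least $\varepsilon$ at $v$ and falls by exactly $\varepsilon$ at $y$. Outside the event it does not rise. Thus
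$$R^*(N;v)-R^*(N;y)\ge|J|\,\varepsilon(1-\varepsilon)^n\ge|J|\,\varepsilon-mn\varepsilon^2.$$

Combining these two bounds with (8) gives
$$\mu-mn\varepsilon^2\le D(N;y)\le(1-\varepsilon)\mu.$$
So $\mu\le mn\varepsilon$ for every small $\varepsilon$, a contradiction. The statement about utilities follows from (4). ∎

The proof uses only truthfulness of the bids. A seller who knew the whole network could therefore do no better under exact fairness.

**Corollary 1.** *Consider IC, exactly fair mechanisms for additive valuations.*

(a) *On bounded valuations, none has welfare at least that of GDM with $k=1$ at all profiles and greater at some profile.*

(b) *Take one item and a path of $n$ buyers, where the last has value $v\le1$ and the others have value 0. Expected welfare is at most $v^{n+1}$, and GDM with $k=1$ attains this.*

(c) *If all nonnegative values are allowed, welfare is identically zero.*

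(d) *If the mechanism is deterministic, welfare is identically zero, even on bounded valuations.*

*Proof.* (a) By (3), $R(\theta)$ is a combination of the numbers $w(\theta[S])$ with positive weights. Such a mechanism would contradict Theorem 5.

(b) Only $T=N$ can have a nonzero dividend, so $w=(n+1)R$. Also $R^*=\int_0^v z^n\,dz=v^{n+1}/(n+1)$.

(c) Restrict values to $[0,H]$ and rescale. Since $\tau_i\ge U_i$, Theorem 5 gives
$$0\le R(N;v)\le H\,R^*(N;v/H)\le\sum_{i,e}\frac{v_{ie}^2}{2H}.$$
Let $H\to\infty$. Revenue is identically zero, and by (1) and (4) so is welfare.

(d) If revenue is not identically zero, choose a profile with nonzero revenue and as few buyers as possible. By (1), (4) and (7), its welfare at $\lambda v$ is $(n+1)\lambda^{n+1}R(N;v)$. For a deterministic mechanism, this welfare divided by $\lambda$ can take only finitely many values, a contradiction. ∎

### 5.2 Well-connected networks

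Corollary 1(b) shows that exact fairness can be expensive on long paths. It is cheap when buyers are easily replaced. Let $\Lambda=\sum_{i\in N}\phi_i(W)$ be the buyers' total Shapley contribution to optimal welfare.

For the second bound below we use a theorem of Censor-Hillel *et al.* [2]. There is a constant $C\ge2$ with the following property. If each vertex of a $\kappa$-vertex-connected graph on $n+1$ vertices is kept independently with probability at least $C\sqrt{\ln n/\kappa}$, then the kept vertices induce a connected graph with probability $1-o(1)$ as $n\to\infty$.

**Theorem 6.** *Consider GDM with parameter $k$ and bounded valuations.*

(a) *On every network, $w(\theta)\ge R(\theta)\ge W(N)-\sqrt{2km\Lambda}$.*

(b) *Suppose there is one item and the invitations form an undirected $\kappa$-vertex-connected graph on $N\cup\{s\}$. If $v_{(q)}$ is the $q$-th highest value, then*
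$$R(\theta)\ge v_{(q)}-\frac{k}{q+1}-Ck\sqrt{\frac{\ln n}{\kappa}}-o(1).$$

*Proof.* (a) The first inequality follows from IR. Take $S_t=\{j:U_j\le kt\}$. Buyers reached in $\theta[S_t]$ have handicap at most $kt$, so $\Phi(\theta)\ge W(S_t)-kmt$.

Put $\ell=W(N)-\Phi(\theta)$, which lies in $[0,m]$. Then $W(N)-W(S_t)\ge(\ell-kmt)^+$. By (3) and Jensen's inequality,
$$\Lambda=\mathbb E\int_0^1\big(W(N)-W(S_t)\big)\,dt\ge\frac{\mathbb E\,\ell^2}{2km}\ge\frac{(W(N)-R(\theta))^2}{2km}.$$

(b) Let $p=C\sqrt{\ln n/\kappa}$. The claim is trivial if $p\ge1$. Otherwise keep the buyers with $U_j\le kp$, and keep the seller independently with probability $p$.

Every vertex has degree at least $\kappa$. So the probability that some vertex has no kept neighbour is at most $(n+1)e^{-p\kappa}=o(1)$. Together with [2], this shows that with probability $1-o(1)$ every buyer is joined to $s$ by a path whose interior vertices are kept. On that event, $\tau_j\le U_j+kp$ for all $j$. Finally, the smallest ticket among the $q$ highest bidders has mean $k/(q+1)$. ∎

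Fix $k$, let $\kappa/\ln n\to\infty$, and suppose a growing number of buyers have values within $o(1)$ of the highest. Then GDM's revenue is within $o(1)$ of the highest value, which no IR mechanism can exceed.

### 5.3 Keeping the revenue of the local auction

A seller may insist on the second price among her own neighbours. Exact fairness cannot promise this: with two neighbours of value 1 and no other buyers, $R^*=2/3$. She can instead treat her neighbours' bids as given and share only the gains from diffusion.

For one item, **anchored GDM** makes two changes.

- Each $i\in r_s$ has handicap zero and no gatekeeper. Her ticket still counts in the handicaps of buyers outside $r_s$.
- Each $i\in r_s$ receives an extra rebate $(v_i-\Phi_{-i})^+$, where $\Phi_{-i}$ is the anchored score with $i$ deleted.

Let $\hat f(S)$ be its expected welfare when the seller's neighbours outside $S$ bid but invite nobody, and all other buyers outside $S$ are deleted.

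**Theorem 7.** *For one item and bounded valuations, anchored GDM is IC and IR. In every outcome it earns at least the second-highest bid in $r_s$, taken as zero if $|r_s|<2$. Each buyer's expected bonus is $\phi_i(\hat f)$.*

*Proof.* IR holds as before. Write $\Phi$ for the anchored score. The proof of Lemma 2 shows that $\mathbb EB_i$ is the expected fall in the score when $U_i$ is set to $k$. The resulting score is $\Phi_{-i}$ for $i\notin r_s$. For $i\in r_s$ it is $\max(v_i,\Phi_{-i})$, the score when $i$ invites nobody. In both cases the bonus plus any rebate has expectation $\mathbb E[\Phi-\Phi_{-i}]$, so the proof of Theorem 2 applies.

Revenue is $\Phi$ minus the rebates, and $\Phi$ is at least every neighbour's bid. This settles the case without a positive rebate. If $i$'s rebate is positive, then $v_i>\Phi_{-i}$, and $\Phi_{-i}$ is at least every other neighbour's bid. So no other rebate is positive, and revenue is $\Phi-v_i+\Phi_{-i}\ge\Phi_{-i}$. This is at least the second-highest bid in $r_s$.

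Finally, let $P(S)$ be the expected score in the profile defining $\hat f(S)$. There, the expected bonus is $P(S)-P(S\setminus i)$ for $i\in S$ and zero for $i\notin S$. Welfare is the score plus the bonuses, so Lemma 1(a) gives the last claim. ∎

## 6 Conclusion

With a known bound on valuations, a truthful diffusion auction can divide its expected welfare exactly by the Shapley value and never lose money. For one item, it rewards every buyer who adds to the optimal welfare of some coalition, including inviters who are not cut-points and losing competitors. For additive valuations, Theorem 5 determines the most that the seller can earn under this requirement at every profile.

Three questions remain open. We do not know the revenue-optimal fair mechanism for non-additive valuations. Theorem 4 covers joint withholding of invitations but not joint manipulation of bids. We also give no protection against false names, and it would be useful to know how much fairness must be given up to obtain it.

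## References

[1] M. Babaioff, R. Kleinberg and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM* 62(2), 2015.

[2] K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler and F. Kuhn. Tight bounds on vertex connectivity under sampling. *ACM Transactions on Algorithms* 13(2), 2017.

[3] S. Gu, Y. Zhang, Y. Zhao and D. Zhao. A redistribution framework for diffusion auctions. arXiv:2303.03075, 2023.

[4] Z. Gu, Y. Ge, Y. Zhang and D. Zhao. Fair diffusion auctions. arXiv:2410.18602, 2024.

[5] J. C. Harsanyi. A simplified bargaining model for the n-person cooperative game. *International Economic Review* 4(2), 1963.

[6] S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica* 57(3), 1989.

[7] B. Li, D. Hao, H. Gao and D. Zhao. Diffusion auction design. *Artificial Intelligence* 303, 2022.

[8] B. Li, D. Hao, D. Zhao and T. Zhou. Mechanism design in social networks. *AAAI*, 2017.

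[9] R. B. Myerson. Graphs and cooperation in games. *Mathematics of Operations Research* 2(3), 1977.

[10] R. B. Myerson. Conference structures and fair allocation rules. *International Journal of Game Theory* 9(3), 1980.

[11] G. Owen. Multilinear extensions of games. *Management Science* 18(5), 1972.

[12] D. Pérez-Castrillo and D. Wettstein. Bidding for the surplus: a non-cooperative approach to the Shapley value. *Journal of Economic Theory* 100(2), 2001.

[13] K. Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*, North-Holland, 1979.

[14] L. S. Shapley. A value for n-person games. In *Contributions to the Theory of Games II*, Princeton University Press, 1953.

[15] L. A. Stole and J. Zwiebel. Intra-firm bargaining under non-binding contracts. *Review of Economic Studies* 63(3), 1996.

[16] W. Zhang, D. Zhao and Y. Zhang. Incentivize diffusion with fair rewards. *ECAI*, 2020. arXiv:1910.09268.

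[17] X. Zhang, Z. Li, Y. Cao, Y. Huang and H. Wang. Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221, 2026.
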